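\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cL}{\mathcal L}\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}\newcommand{\ii}{\mathrm i}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Stability and sharp convergence of the Bernoulli-barycentric rational matrix collocation method with blending degrees two to five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Luo, Gu, Carpentieri and Guo bounded the truncation error of their Bernoulli-barycentric rational matrix collocation method by $O((2\pi)^{-N}+h_x^{d_x-1}+h_y^{d_y-1})$. For $2\le d_x,d_y\le5$ we prove that the same scheme is uniquely solvable and that the error of its solution, in the maximum norm over time and the grid nodes, is $O((\sigma/2\pi)^N+h_x^{d_x+1}+h_y^{d_y+1})$. The solution is assumed to be smooth in space and of exponential type $\sigma<2\pi$ in time. The spatial operator is elliptic, with variable coefficients and a zero or sufficiently small mixed term, and satisfies a non-resonance condition. The degree $N$ is even and large, and the grid sizes are small and comparable. Both rates are attained, and convergence can fail for every $\sigma\ge2\pi$. The theorem applies to all four PDE examples of the original paper. We also sharpen the nodal truncation estimate for all positive degrees and arbitrary bounded coefficients.
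\end{abstract}

\noindent\textbf{Key words.} evolutionary PDEs; Bernoulli polynomials; Floater--Hormann interpolation; collocation; stability.

\noindent\textbf{MSC codes.} 65M70, 65M12, 65M15, 65D25

\section{Introduction}
We study the accuracy of a space-time collocation scheme for
\begin{equation}\label{pde}
\beta_1u_{tt}+\beta_2u_t+\cL u=f\quad\text{in }(0,1]\times\Omega,\qquad
\cL u=a_1u_{xx}+a_2u_{xy}+a_3u_{yy}+a_4u_x+a_5u_y+a_6u,
\end{equation}
with initial and Dirichlet data. Here $\Omega$ is a rectangle and $a_i=a_i(x,y)$. After scaling, either $(\beta_1,\beta_2)=(0,1)$ or $\beta_1=1$.

The \emph{B-brm-c} method of Luo, Gu, Carpentieri and Guo \cite{LGCG} uses Bernoulli polynomials (BPs) of degree at most $N$ in time. In space it uses the barycentric rational interpolants (BRIs) of Floater and Hormann \cite{FH}, with blending degrees $d_x,d_y$ on a uniform grid. Their accuracy result \cite[Theorem 3.3]{LGCG} bounds the truncation error by
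\begin{equation}\label{old}
O\big((2\pi)^{-N}+h_x^{d_x-1}+h_y^{d_y-1}\big)
\end{equation}
when all time derivatives of the solution share one bound. It does not estimate the error of the computed solution, and solvability for a given $N$ is left to experiment \cite[Remark 3.5]{LGCG}.

The spatial part of \eqref{old} comes from the approximation theory for derivatives of BRIs \cite{BFK}, which is developed further in \cite{KB,CHS}. Rates for BRI collocation have been stated for several equations, see e.g.\ \cite{LC,LCLT}, on the basis of such interpolation estimates. We know of no proof, there or elsewhere, that the inverse collocation matrix is bounded uniformly in the grid size. The matrix is dense and nonsymmetric, and it obeys no discrete maximum principle. For finite differences it is classical that a stable scheme can be more accurate than its boundary truncation error \cite{Gus}, by two orders for second derivatives \cite{SN}; see \cite{WNK} for two dimensions. Those results concern local stencils. So does the recent one-dimensional analysis of moving least squares collocation in \cite{FG}, which, as we do below, factors differences out of the matrix and passes to half-line problems.

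We leave the scheme unchanged and prove the following.
\begin{itemize}
\item[(a1)] For all positive degrees and all bounded coefficients, the terms $h^{d-1}$ in \eqref{old} form a summable boundary layer at the nodes, and the remaining spatial truncation error is $O(h^d)$ (Theorem~\ref{trunc}).
\item[(a2)] For $2\le d_x,d_y\le5$, the scheme is uniquely solvable and its nodal error is
\[O\big((\sigma/2\pi)^N+h_x^{d_x+1}+h_y^{d_y+1}\big)\]
(Theorem~\ref{main}). Here $u$ is smooth and of exponential type $\sigma<2\pi$ in $t$; the hypothesis of \cite{LGCG} is $\sigma=1$. We assume that $\cL$ is elliptic with $a_2$ zero or small, a non-resonance condition, comparable small grid sizes, and large even $N$. There is no condition linking $N$ to the grid.
\item[(a3)] Neither rate in (a2), nor the threshold $2\pi$, can be improved (Section~\ref{sec:ex}).
\end{itemize}
Thus (a2) replaces a residual estimate by an error estimate and gains two orders in space. We do not prove convergence for degrees above five or for large $a_2$.

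Section~\ref{sec:pre} collects facts on BPs and BRIs. Section~\ref{sec:meth} describes the scheme, states the theorems and treats the time discretization. Section~\ref{sec:1d} analyzes the differentiation matrices, and Section~\ref{sec:2d} proves convergence. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}
Constants $C$ are independent of $N$ and of the grid. Let $b_k(t)=B_k(t)/k!$ be the scaled BPs, and $b_k=b_k(0)$. For a function $g$ of $t\in[0,1]$, put
\[g_k=\int_0^1g^{(k)}(t)\,dt,\qquad \cB_Ng=\sum_{k=0}^Ng_kb_k(t),\qquad Jg=\int_0^tg(s)\,ds.\]
The operational matrix of \cite{LGCG} represents the map $P=J\cB_{N-1}$ on polynomials of degree at most $N$. The following facts are classical \cite[Chapter 24]{DLMF}. The last one follows from the first and the Euler--Maclaurin remainder formula.

\begin{proposition}\label{bp}
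We have $|b_k(t)|\le C(2\pi)^{-k}$ on $[0,1]$, $b_{2j+1}=0$ for $j\ge1$, and $b_{2j}\sim2(-1)^{j+1}(2\pi)^{-2j}$. Also $\sum_k b_kz^k=z/(e^z-1)$ for $|z|<2\pi$. If $\|g^{(k)}\|_\infty\le M\sigma^k$ for all $k$, then $\|g-\cB_Ng\|_\infty\le CM(\sigma/2\pi)^N$.
\end{proposition}

Next, fix $d\ge1$, take the nodes $0,\dots,n$ with $n\ge4d$, and write $\ang i=\min(i,n-i)$. The BRI has weights $(-1)^j\mu_j$, where
\[\mu_j=2^{-d}\sum_{i=0}^{n-d}\binom d{j-i}=\mu_{n-j},\qquad \mu_j=m_j:=2^{-d}\sum_{\nu\le j}\binom d\nu\quad(j\le n-d).\]
Its differentiation matrices, with rows $1\le i\le n-1$ and columns $0\le j\le n$, have zero row sums and off-diagonal entries
\begin{equation}\label{D}
D^{(1)}_{ij}=\frac{(-1)^{i-j}\mu_j}{\mu_i(i-j)},\qquad D^{(2)}_{ij}=-2D^{(1)}_{ij}\Big(\gamma_i+\frac1{i-j}\Big),\qquad\text{where }\gamma_i=\sum_{j\ne i}D^{(1)}_{ij}.
\end{equation}
Put $\Pi_k(t)=-\sum_{q\ge1}(-t)^q\mu_{k-q}$. Summing a geometric series for each $\nu$ in the definition of $m_j$ gives
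\begin{equation}\label{Pi}
\Pi_k(t)=\frac{t+2^{-d}(-t)^{k-d+1}(1-t)^d}{1+t},\qquad d\le k\le n-d+1.
\end{equation}
The numbers $\gamma_i$ are bounded, because alternating harmonic sums are. Since $\mu_i\gamma_i=\int_0^1(\Pi_{n-i}-\Pi_i)\,dt/t$, formula \eqref{Pi} yields
\begin{equation}\label{gam}
|\gamma_i|\le C\ang i^{-d-1}.
\end{equation}
In particular, all entries of $D^{(1)}$ and $D^{(2)}$ are $O(1/(1+|i-j|))$.

\begin{proposition}\label{cons}
Let $g$ be sampled at the nodes $x_i=x_0+ih$ of a fixed interval, and put $\tau^{(q)}_i=h^qg^{(q)}(x_i)-(D^{(q)}g)_i$. With $\tilde g(x)=g(x_0+hx)$, define
\[\Phi(x)=(-2)^{-d}\,d!\sum_{i=0}^{n-d}(-1)^i\,\tilde g[i,\dots,i+d,x].\]
Then $|\Phi^{(q)}|\le Ch^{d+1+q}\|g\|_{C^{d+2+q}}$ on $[0,n]$ for $0\le q\le3$, and
\begin{equation}\label{tau}
\tau_i^{(1)}=\frac{(-1)^i}{\mu_i}\Phi(i),\qquad \tau^{(2)}_i=\frac{2(-1)^i}{\mu_i}\big(\Phi'(i)-\gamma_i\Phi(i)\big).
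\end{equation}
\end{proposition}
\begin{proof}
We follow \cite{FH,BFK}. Expanding the divided differences gives $\Phi(x)=\sum_j(-1)^j\mu_j\tilde g[j,x]$. Hence the interpolation error is $\Phi(x)$ divided by $\sum_j(-1)^j\mu_j/(x-j)$. Near $x=i$ this denominator equals $(-1)^i\mu_i\big((x-i)^{-1}+\gamma_i+O(x-i)\big)$, which proves \eqref{tau}. For the bound, combine consecutive terms of $\Phi$ in pairs. This leaves $O(h^{-1})$ divided differences of order $d+2$ and at most one of order $d+1$. Each derivative raises these orders by one.
\end{proof}

We write $Tg=\tau^{(1)}$. Subscripts $x,y$ indicate the variable in which a one-dimensional operator acts. On smooth functions $D_x^{(1)}=h_x\partial_x-T_x$, so
\begin{equation}\label{mix}
D_x^{(1)}D_y^{(1)}g=h_xh_yg_{xy}-h_yT_xg_y-h_xT_yg_x+T_xT_yg.
\end{equation}

\section{The \emph{B-brm-c} method}\label{sec:meth}
\subsection{The scheme and its accuracy}
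Let $\cL_h$ be obtained from $\cL$ by replacing $\partial_x^q$ with $h_x^{-q}D_x^{(q)}$, and likewise in $y$. Let $Q$ be its restriction to grid functions that vanish on the boundary. The numerical solution $U(t)$ is a polynomial of degree at most $N$ whose values are grid functions. At boundary nodes it equals $\cB_Nu$, the Bernoulli expansion of the Dirichlet data. At interior nodes,
\begin{equation}\label{scheme}
\begin{aligned}
U+\cL_hPU&=\cB_NF,& F&=u+J\cL u,&&\text{if }\beta_1=0,\\
U+\beta_2PU+\cL_hP^2U&=\cB_NF,& F&=u+\beta_2Ju+J^2\cL u,&&\text{if }\beta_1=1.
\end{aligned}
\end{equation}
The function $F$ is computed from $f$ and the initial data by integrating \eqref{pde}. These are the systems (3.16) and (3.15) of \cite{LGCG}. Put $r=d_x+d_y+7$ and $p(z)=\beta_1z^2+\beta_2z$. We use three hypotheses.
\begin{itemize}
\item[(H1)] For some $\sigma\in(0,2\pi)$, $\|\partial_t^ku(t)\|_{C^r(\overline\Omega)}\le M\sigma^k$ for all $k\ge0$ and $t\in[0,1]$.
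\item[(H2)] The $a_i$ are real and Lipschitz, $a_1,a_3<0$ on $\overline\Omega$, and $R^{-1}\le h_x/h_y\le R$ for a fixed $R$.
\item[(H3)] If $|z|=2\pi$, then $p(z)+\cL$ is injective on $H^2(\Omega)\cap H_0^1(\Omega)$.
\end{itemize}

\begin{theorem}\label{trunc}
Let $d_x,d_y\ge1$, let the $a_i$ be bounded, and assume (H1). The residual of $\cB_Nu$ in \eqref{scheme} at the interior node $(i,j)$ is at most
\[CM\Big((\sigma/2\pi)^N+h_x^{d_x}+h_y^{d_y}+h_x^{d_x-1}\ang i^{-d_x-1}+h_y^{d_y-1}\ang j^{-d_y-1}\Big).\]
\end{theorem}
\begin{proof}
We have $P\cB_Ng=\cB_NJg-(\cB_NJg)(0)$. For $g=u$ or $g=Ju$, the last term is $O(M(\sigma/2\pi)^N)$ in $C^r$, by Proposition~\ref{bp}. So $P^q\cB_Nu=\cB_NJ^qu+O(M(\sigma/2\pi)^N)$ in $C^r$ for $q=1,2$. This bounds the residual with $\cL$ in place of $\cL_h$. It also shows that $\|P^q\cB_Nu\|_{C^r}\le CM$. Now estimate $(\cL_h-\cL)P^q\cB_Nu$ by \eqref{gam}, \eqref{tau} and \eqref{mix}.
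\end{proof}

Our main result bounds the error itself. It is proved in Section~\ref{sec:2d}.

\begin{theorem}\label{main}
Let $2\le d_x,d_y\le5$ and assume (H1)--(H3). There is $\varepsilon_0>0$, depending only on $\Omega,a_1,a_3,R$, with the following property. If $\|a_2\|_\infty\le\varepsilon_0$, then \eqref{scheme} has a unique solution for all even $N\ge N_0$ and all $h_x\le h_0$, and
\[\max_{0\le t\le1}\max_{i,j}|U_{ij}(t)-u(t,x_i,y_j)|\le CM\Big((\sigma/2\pi)^N+h_x^{d_x+1}+h_y^{d_y+1}\Big).\]
The constants $C$, $N_0$ and $h_0>0$ depend only on $\Omega$, the coefficients, $R$ and $\sigma$.
\end{theorem}

\subsection{Stability in time}
For a polynomial $U$ we have $(PU)_k=U_{k-1}$ for $1\le k\le N$, and $(PU)(0)=0$. If $\beta_1=0$, compare the coefficients with indices $1,\dots,N$ and the values at $t=0$ in \eqref{scheme}. This gives
\begin{equation}\label{rec1}
U_{k+1}+\cL_hU_k=f_k\quad(0\le k<N),\qquad\sum_{k=0}^Nb_kU_k=(\cB_NF)(0).
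\end{equation}
If $\beta_1=1$, we obtain
\begin{equation}\label{rec2}
\begin{gathered}
U_{k+2}+\beta_2U_{k+1}+\cL_hU_k=f_k\quad(0\le k<N),\\
\sum_{k=0}^Nb_kU_k=(\cB_NF)(0),\qquad \sum_{k=0}^Nb_kU_{k+1}=\big(\cB_N(F_t-\beta_2F)\big)(0).
\end{gathered}
\end{equation}
Here the case $k=N-1$ is the definition of an auxiliary interior vector $U_{N+1}$. The last equation is the derivative of \eqref{scheme} at $t=0$. To see this, use $(PU)'(0)=U(0)-b_NU_N$, $(P^2U)'(0)=-b_NU_{N-1}$ and $f_{N-1}=(F_t)_N$.

Both systems are first-order recurrences with one nonlocal condition.

\begin{lemma}\label{time}
Let $\cA$ act on a finite-dimensional complex normed space, with $\|(z-\cA)^{-1}\|\le C_0$ for $|z|=2\pi$. There are $N_0$ and $C$, depending only on $C_0$, such that for even $N\ge N_0$ and all vectors $X_0,\dots,X_N$,
\[\sum_{k=0}^N\frac{\|X_k\|}{(2\pi)^k}\le C\Big\|\sum_{k=0}^Nb_kX_k\Big\|+C\sum_{k=0}^{N-1}\frac{\|X_{k+1}-\cA X_k\|}{(2\pi)^k}.\]
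\end{lemma}
\begin{proof}
The resolvent is bounded by $2C_0$ on an annulus $2\pi\vartheta\le|z|\le2\pi/\vartheta$, with $\vartheta=\vartheta(C_0)<1$. Moving the contour gives
\[\Gamma_k:=\frac1{2\pi\ii}\oint_{|z|=2\pi}z^k(z-\cA)^{-1}dz,\qquad\|\Gamma_k\|\le C(2\pi)^k\vartheta^{|k|}\quad(k\in\mathbb Z).\]
Here $\Gamma_0$ is a spectral projection, $\Gamma_k=\cA^k\Gamma_0$ for $k\ge0$, and $\Gamma_k=-\cA^k(I-\Gamma_0)$ for $k<0$.

Put $R_l=X_{l+1}-\cA X_l$. The sequence $\sum_l\Gamma_{k-1-l}R_l$ has the same residuals, and its weighted norm is at most $C\sum_l(2\pi)^{-l}\|R_l\|$. After subtracting it we may assume $X_{k+1}=\cA X_k$. We treat the two spectral subspaces separately, and write $\xi=\sum b_kX_k$.

On the range of $\Gamma_0$ we have $\xi=\sum_{k\le N}b_k\cA^kX_0$. Up to $O(\vartheta^N)$, this operator is the inverse of the bounded operator $\sum_k\cA^k/(k+1)!$. Hence $\|X_0\|\le C\|\xi\|$ for large $N$, and $(2\pi)^{-k}\|X_k\|\le C\vartheta^k\|\xi\|$.

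On the range of $I-\Gamma_0$ we have $\xi=b_N\sum_{l\le N}(b_{N-l}/b_N)\cA^{-l}X_N$. Proposition~\ref{bp} gives $|b_{N-l}/b_N|\le C(2\pi)^l$. By dominated convergence, as $N\to\infty$ through even values,
\[\sum_{l=0}^N\frac{b_{N-l}}{b_N}\cA^{-l}\longrightarrow\sum_{j\ge0}(-4\pi^2\cA^{-2})^j=(I+4\pi^2\cA^{-2})^{-1},\]
at a rate depending only on $C_0$. The limit has a bounded inverse, so $|b_N|\|X_N\|\le C\|\xi\|$. Therefore $(2\pi)^{-k}\|X_k\|\le C\vartheta^{N-k}\|\xi\|$. Sum over $k$.
\end{proof}

\section{The barycentric differentiation matrices}\label{sec:1d}
From now on $d\ge2$, and $\|\cdot\|$, $\ang{\cdot,\cdot}$ denote the \emph{unweighted} Euclidean norm and inner product. For $v\in\mathbb C^{n+1}$ put
\[(\Delta v)_k=v_k-v_{k-1},\qquad(\delta^0v)_i=\tfrac12(v_{i+1}-v_{i-1}),\qquad(\delta^2v)_i=v_{i+1}-2v_i+v_{i-1}.\]
Let $L$ be $-\delta^2$ on vectors with $v_0=v_n=0$. For $w\in\mathbb C^{n-1}$ put
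\[[w]=\|(\delta^2)^\top w\|=\big(\|Lw\|^2+|w_1|^2+|w_{n-1}|^2\big)^{1/2}\le C\|L^{1/2}w\|.\]
This is the $\ell^2(\mathbb Z)$ norm of the second difference of the zero extension of $w$. Summing that difference twice from either end and using Hardy's inequality gives
\begin{equation}\label{hardy}
\|\ang i^{-2}w\|\le C[w].
\end{equation}

\subsection{Factorization}
BRIs reproduce linear functions. Hence there are unique matrices $K,\tilde K$ with
\[D^{(2)}=K\delta^2,\qquad D^{(1)}=\tilde K\Delta.\]
We shall need the integrals
\[I_l=\int_0^1\frac{t^l\,dt}{(1+t)^2},\qquad\Lambda_l=\int_0^1\frac{-t^l\ln t}{(1+t)^2}\,dt.\]
They satisfy $I_0=\frac12$, $I_1=\ln2-\frac12$, $\Lambda_0=\ln2$, $\Lambda_1=\frac{\pi^2}{12}-\ln2$, and
\[I_l+2I_{l+1}+I_{l+2}=(l+1)^{-1},\qquad\Lambda_l+2\Lambda_{l+1}+\Lambda_{l+2}=(l+1)^{-2}.\]
Both sequences decrease. The substitution $t=e^{-x/l}$ shows that $lI_l$ and $l^2\Lambda_l$ increase to $\frac14$.

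\begin{lemma}\label{fact}
For each $d\ge2$, the matrices $K$ and $\tilde K$ are bounded uniformly in $n$, and
\begin{equation}\label{weak}
|\ang{(K-I)s,w}|\le C\|s\|[w],\qquad|\ang{(D^{(1)}-\delta^0)v,w}|\le C\|\Delta v\|[w].
\end{equation}
If $\chi=\operatorname{diag}(\chi(i/n))$, then $\|K\chi-\chi K\|\to0$ as $n\to\infty$, uniformly over functions $\chi$ with bounded Lipschitz constant.
\end{lemma}
\begin{proof}
Apply $D^{(2)}$ to the vector $((k-j)_+)_j$ and $D^{(1)}$ to the indicator of $j<k$. This gives
\begin{equation}\label{Ksum}
K_{ik}=\sum_{j<k}(k-j)D^{(2)}_{ij},\qquad\tilde K_{ik}=-\sum_{j<k}D_{ij}^{(1)}.
\end{equation}
By reflection, $K_{ik}=K_{n-i,n-k}$ and $\tilde K_{ik}=\tilde K_{n-i,n+1-k}$. For $l=i-k\ge0$, write the reciprocals in \eqref{D} as integrals to obtain
\begin{equation}\label{Kint}
K_{ik}=\frac{2(-1)^l}{\mu_i}\int_0^1(\gamma_i-\ln t)\,t^l\,\Pi_k'(t)\,dt,\qquad\tilde K_{ik}=\frac{(-1)^l}{\mu_i}\int_0^1t^{l-1}\Pi_k(t)\,dt.
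\end{equation}

Replacing $\mu_i,\gamma_i,\Pi_k$ by $1,0,t/(1+t)$, and reflecting, gives Toeplitz matrices $\cT$ and $\tilde\cT$, with $\cT_{ik}=2(-1)^{i-k}\Lambda_{|i-k|}$. The second differences of the entries of $\cT$ are the Fourier coefficients of $-\theta^2$ on $(-\pi,\pi)$. The first differences of the entries of $\tilde\cT$ are those of $\ii\theta$. So the two symbols are
\[\frac{\theta^2}{4\sin^2(\theta/2)}\ge1\qquad\text{and}\qquad\frac{\ii\theta}{1-e^{-\ii\theta}}.\]
They differ by $O(\theta^2)$ from $1$ and $\frac12(1+e^{\ii\theta})$, respectively. By Parseval's identity, $\cT$ and $\tilde\cT$ satisfy \eqref{weak} in place of $K$ and $\tilde K$.

Let $E$ be $K-\cT$ or $\tilde K-\tilde\cT$. The second term in \eqref{Pi} contributes $O(i^{-d-1}+|\gamma_i|i^{-d})$ to \eqref{Kint}. With \eqref{gam} and reflection, this gives
\begin{equation}\label{E}
|E_{ik}|\le C\Big(\frac{\ang i^{-3}}{1+|i-k|}+\frac{\mathbf 1_{k\le i}}{i^3}+\frac{\mathbf 1_{k\ge i}}{(n-i)^3}\Big),\qquad d\le k\le n-d.
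\end{equation}
In the remaining $O(1)$ columns, \eqref{Ksum} and reflection give $|E_{ik}|\le C/(1+|i-k|)$. Thus $E$ has bounded Frobenius norm. Moreover, its part with $|i-k|>l_0$ tends to zero in that norm as $l_0\to\infty$, uniformly in $n$. Since also $\sum\Lambda_l<\infty$, the matrix $K$ is a uniform norm limit of bounded banded matrices. This proves the assertions on boundedness and on commutators.

It remains to show $\|E^\top w\|\le C[w]$. The first term of \eqref{E} contributes at most $C\sum_i\ang i^{-3}|w_i|\le C[w]$, by \eqref{hardy}. The second contributes the norm of $\big(\sum_{i\ge k}i^{-3}|w_i|\big)_k$. By the dual Hardy inequality this is at most $C\|i^{-2}w\|\le C[w]$. The third is symmetric.

For a column $k<d$, use \eqref{Ksum}. If $j<d$, then $D^{(q)}_{ij}=\mu_jt^{(q)}_{i-j}+O(\ang i^{-3})$, where $t^{(q)}$ has symbol $(\ii\theta)^q$. Up to $O(\theta^2)$ these are the symbols of $\delta^0$ and $\delta^2$, and $|w_i|\le C[w]$ for $i\le d$. Hence $|\sum_iD^{(q)}_{ij}w_i|\le C[w]$. So the $k$th entries of $K^\top w$ and $\tilde K^\top w$ are $O([w])$, as are those of $\cT^\top w$ and $\tilde\cT^\top w$. The last columns follow by reflection.
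\end{proof}

\subsection{A resolvent bound}
The next lemma is the only step in the proof of Theorem~\ref{main} that needs $d\le5$.

\begin{lemma}\label{res}
Let $2\le d\le5$. For all large $n$, all $\operatorname{Re}\lambda\ge0$ and all $v\in\mathbb C^{n-1}$,
\begin{equation}\label{resolv}
\|Lv\|+|\lambda|\,\|v\|\le C\|(\lambda+KL)v\|.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: a multiplier.} Let $Y=\frac38\operatorname{diag}(1,0,\dots,0,1)$ and $\Xi=I-YL$. With $s=Lv$,
\[\ang{\Xi v,s}=\|\Delta v\|^2-\tfrac38(|s_1|^2+|s_{n-1}|^2)\ge\tfrac14\|\Delta v\|^2\ge0.\]
Therefore $\operatorname{Re}\ang{\Xi(\lambda+KL)v,s}\ge\operatorname{Re}\ang{\Xi Ks,s}$. Since $K$ is bounded, it suffices to prove
\begin{equation}\label{coer}
\operatorname{Re}\ang{\Xi Ks,s}\ge C^{-1}\|s\|^2.
\end{equation}

Choose smooth functions with $\chi_0^2+\chi_1^2=1$, $\chi_1(x)=\chi_0(1-x)$ and $\chi_0=0$ on $[\frac23,1]$. By the commutator estimate and reflection, it suffices to prove \eqref{coer} for $s$ supported in $i\le2n/3$. On these indices, \eqref{E} and dominated convergence show that $K$ differs from its entrywise limit by $o(1)$ in Frobenius norm.

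For the rest of the proof, $K,D^{(2)},\gamma_i$ denote the limits as $n\to\infty$, and $E=K-\cT$. Let $S$ be the symmetric part of the matrix obtained from $K$ by replacing row 1 with $\frac14(\text{row }1)+\frac38(\text{row }2)$. We must show that $S\ge C^{-1}I$ on $\ell^2(\mathbb N)$.

\emph{Step 2: the leading block.} In the limit $\mu_j=m_j$, and $\gamma_i$ is given by the finite sum
\[m_i\gamma_i=\ln2+\sum_{q\ge1}\frac{(-1)^q}{q}(m_{i-q}+1-m_{i+q}).\]
The entries $K_{ik}$ with $k\le i$ are the finite sums \eqref{Ksum}. Put $\hat K_{ik}=(-1)^{i-k}K_{ik}$. Reflection, \eqref{Pi} and \eqref{Kint} give
\begin{equation}\label{up}
\hat K_{ik}=\frac2{m_i}(\Lambda_{k-i}-\gamma_iI_{k-i}),\qquad k\ge\max(i,d-1).
\end{equation}
The at most three other entries follow from $K_{i,k-1}-2K_{ik}+K_{i,k+1}=D^{(2)}_{ik}$. Table~\ref{tab} lists the resulting values.

\begin{table}[ht]\centering\small
\caption{The values $\gamma_1,\dots,\gamma_6$ and the leading $6\times6$ block of $10^3K$, rounded to the digits shown. The first row of $10^3\cT$ begins $1386,-259,96,-49$.}\label{tab}
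\[\begin{array}{rrrrrr|rrrrrr}
\hline
\multicolumn{6}{c|}{d=2}&\multicolumn{6}{c}{d=3}\\
.5909&.0681&-.0152&.0056&-.0027&.0015&.8863&.2922&.0265&-.0048&.0015&-.0006\\\hline
1061&-41&-51&60&-57&52&943&167&-210&185&-158&136\\
-142&1318&-232&81&-38&21&-113&1250&-167&34&-2&-8\\
53&-258&1401&-265&100&-51&30&-203&1360&-248&90&-44\\
-32&106&-263&1381&-256&95&-15&79&-260&1391&-260&98\\
20&-53&94&-256&1389&-260&10&-43&100&-259&1385&-258\\
-14&32&-47&97&-261&1385&-7&26&-50&96&-258&1387\\\hline
\multicolumn{6}{c|}{d=4}&\multicolumn{6}{c}{d=5}\\
1.1181&.5082&.1505&.0109&-.0016&.0004&1.3079&.6988&.3018&.0784&.0046&-.0006\\\hline
847&431&-505&413&-343&291&769&724&-964&850&-694&584\\
-92&1188&-91&-28&47&-48&-75&1124&10&-125&125&-112\\
22&-174&1318&-214&66&-26&16&-152&1281&-175&34&-1\\
-8&55&-232&1375&-254&94&-5&43&-208&1350&-236&81\\
5&-29&89&-260&1388&-259&3&-19&73&-246&1382&-257\\
-3&18&-46&98&-259&1386&-2&11&-38&93&-259&1387\\\hline
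\end{array}\]
\end{table}

Define
\[\rho_1^2=\sum_{k\ge3}S_{1k}^2,\qquad\rho_2^2=\sum_{k\ge3}S_{2k}^2,\qquad\rho_3^2=\sum_{i,k\ge3}(S-\cT)_{ik}^2.\]
Let $\rho_{q,6}^2$ be the same sums restricted to indices at most $6$. Allowing for its rounding, Table~\ref{tab} gives
\[\begin{array}{c|cccccc}
&S_{11}\ge&S_{22}\ge&|S_{12}|\le&\rho_{1,6}^2\le&\rho_{2,6}^2\le&\rho_{3,6}^2\le\\\hline
d=2,3,4&0.176&1.18&0.232&0.009&0.073&0.009\\
d=5&0.163&1.12&0.265&0.026&0.0125&0.029
\end{array}\]

\emph{Step 3: the tails of the first two rows.} For $k\ge7$, \eqref{Pi} gives
\begin{equation}\label{g7}
|\gamma_k|\le2^{-d}\int_0^1t^{k-d}(1-t)^d\,dt\le\frac1{2(k^3-k)}.
\end{equation}
Since $m_0\le\frac14$ and $3m_0\le m_1\le\frac34$, \eqref{Ksum} then yields $0<\hat K_{k1}\le0.51k^{-2}$ and $0<\hat K_{k2}\le1.52(k-1)^{-2}$. By \eqref{up},
\begin{align*}
2(-1)^kS_{1k}&=\Big(\frac{\gamma_1I_{k-1}}{2m_1}-\frac{3\gamma_2I_{k-2}}{4m_2}\Big)+\Big(\frac{3\Lambda_{k-2}}{4m_2}-\frac{\Lambda_{k-1}}{2m_1}\Big)-\hat K_{k1},\\
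2(-1)^kS_{2k}&=\Big(\frac{2\Lambda_{k-2}}{m_2}+\hat K_{k2}\Big)-\frac{2\gamma_2I_{k-2}}{m_2}.
\end{align*}
We have $1\le I_{k-2}/I_{k-1}\le1.2$ and $1\le\Lambda_{k-2}/\Lambda_{k-1}\le1.44$. So the brackets in the first line are $\alpha I_{k-1}$ and $\alpha'\Lambda_{k-1}$, where
\[\alpha\in[0,1.24],\ \ \alpha'\in[-0.51,0.42]\quad(d\le4),\qquad\alpha\in[0,2.44],\ \ \alpha'\in[-1.17,0]\quad(d=5).\]
The second line is a difference of two numbers in $[0,0.7/(k-2)]$. Using $I_l\le1/(4l)$ and $\Lambda_l\le1/(4l^2)$, we get $|S_{1k}|\le0.31/(k-1)$ and $|S_{2k}|\le0.35/(k-2)$. Hence
\[\rho_1^2-\rho_{1,6}^2\le0.0175,\qquad\rho_2^2-\rho_{2,6}^2\le0.0272.\]

\emph{Step 4: the remaining tail.} Let $3\le i<k$ and $k\ge7$. Whenever $m_i<1$, Table~\ref{tab} shows that $1-m_i<\gamma_i$. So \eqref{up} gives $|E_{ik}|\le|\gamma_i|/(2m_i(k-i))$. By Table~\ref{tab} and \eqref{g7}, the squares of these entries sum to at most $0.0105$.

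Now let $3\le k<i$ and $i\ge7$, and put $l=i-k$. The sequence $(m_j)$ is an average of translates, by $\nu\in\{0,\dots,d-1\}$, of the corresponding sequence for $d=1$. We estimate the deviation of \eqref{Kint} from $\cT_{ik}$ for each translate, with $\gamma_i$ fixed, and put $i'=i-\nu$.

If $\nu\ge k$, the integral vanishes and the deviation is $2\Lambda_l\le1/(2i'^2)$. If $\nu<k$, use \eqref{Pi} with $d=1$, integrate by parts and put $t=e^{-x}$. Up to sign, the deviation is
\[2\gamma_iI_l\pm\int_0^\infty(l\gamma_i+lx-1)\,e^{-i'x}\tanh(x/2)\,dx.\]
Let $\Theta=\int_0^\infty e^{-i'x}\tanh(x/2)\,dx\le1/(2i'^2)$. Since $l<i'$ and $\tanh$ is concave on $[0,\infty)$,
\[0\le l\int_0^\infty xe^{-i'x}\tanh(x/2)\,dx\le\int_0^\infty e^{-i'x}\big(x\tanh(x/2)\big)'dx\le2\Theta.\]
So the deviation is at most $\Theta(1+l|\gamma_i|)+2|\gamma_i|I_l\le1/(2i'^2)+|\gamma_i|$. With \eqref{g7} and $\nu\le4$, this gives $|E_{ik}|\le0.52(i-4)^{-2}$. The squares of these entries sum to at most $0.52^2\sum_{j\ge3}(j+1)j^{-4}\le0.0262$.

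Finally, $E_{ii}=-\gamma_i$ for $i\ge7$, and $\sum_{i\ge7}\gamma_i^2\le10^{-5}$. Thus
\[\rho_3^2-\rho_{3,6}^2\le\tfrac12\big(\sqrt{0.0105}+\sqrt{0.0262}\big)^2+10^{-5}<0.035.\]

\emph{Step 5: conclusion.} The triple $(\rho_1,\rho_2,\rho_3)$ is bounded by $(0.17,0.32,0.22)$ for $d\le4$ and by $(0.21,0.20,0.26)$ for $d=5$. Let $s'=(s_3,s_4,\dots)$. Since $\cT\ge I$,
\[\ang{Ss,s}\ge S_{11}|s_1|^2+S_{22}|s_2|^2-2|S_{12}||s_1s_2|-2(\rho_1|s_1|+\rho_2|s_2|)\|s'\|+(1-\rho_3)\|s'\|^2.\]
This form in $(|s_1|,|s_2|,\|s'\|)$ is positive definite if both factors on the left below are positive and
\[\Big(S_{11}-\frac{\rho_1^2}{1-\rho_3}\Big)\Big(S_{22}-\frac{\rho_2^2}{1-\rho_3}\Big)>\Big(|S_{12}|+\frac{\rho_1\rho_2}{1-\rho_3}\Big)^2.\]
The factors are positive. For $d\le4$ the left side exceeds $0.145$ and the right side is below $0.092$. For $d=5$ the corresponding numbers are $0.110$ and $0.104$. This proves \eqref{coer}.
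\end{proof}

\subsection{A corrector}
The truncation error can be removed by a perturbation of the nodal values that is two orders smaller than \eqref{old} suggests.

\begin{lemma}\label{corr}
Let $2\le d\le5$ and let $n$ be large. There is a linear map $Z:C^{d+5}\to\mathbb C^{n+1}$ such that $D^{(2)}(g+Zg)=h^2g''$ at the interior nodes, and
\[\|Zg\|\le Ch^{d+1}\|g\|_{C^{d+5}}.\]
Moreover, $|\ang{Tg,w}|\le Ch^{d+1/2}\|g\|_{C^{d+5}}[w]$.
\end{lemma}
\begin{proof}
Normalize $\|g\|_{C^{d+5}}=1$. For any sequence $\Psi$ we have $4(-1)^i\Psi=-\delta^2((-1)^i\Psi)-(-1)^i\delta^2\Psi$. Hence, by \eqref{hardy},
\[|\ang{(-1)^i\Psi,w}|\le C\big(\|\Psi\|+\|\ang i^2\delta^2\Psi\|\big)[w].\]
By Proposition~\ref{cons}, the bracket is $O(h^{d+1/2})$ for $\Psi=\Phi$ and $O(h^{d+3/2})$ for $\Psi=\Phi'$. The other terms of \eqref{tau} are $O(h^{d+1}\ang i^{-3})$, and they contribute $O(h^{d+1})[w]$. This proves the last assertion, and also
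\[|\ang{\tau^{(2)},w}|\le Ch^{d+1}[w],\qquad\|\tau^{(2)}\|\le Ch^{d+1}.\]

Put $s=K^{-1}\tau^{(2)}$. Lemma~\ref{res} with $\lambda=0$ gives $\|s\|\le Ch^{d+1}$. Since $s=\tau^{(2)}-(K-I)s$, \eqref{weak} gives
\[|\ang{s,w}|\le Ch^{d+1}\|(\delta^2)^\top w\|\quad\text{for all }w.\]
By duality, the solution $Zg$ of $\delta^2Zg=s$ of least norm satisfies $\|Zg\|\le Ch^{d+1}$. Finally, $D^{(2)}Zg=Ks=\tau^{(2)}$.
\end{proof}

\section{Convergence of the \emph{B-brm-c} method}\label{sec:2d}
Assume the hypotheses of Theorem~\ref{main}. Let $h=h_x$ be small and put $\eta=h_x^{d_x+1}+h_y^{d_y+1}$. For a function on the closed grid, set
\[|v|_1=\|\Delta_xv\|+\|\Delta_yv\|,\qquad|v|_2=\|\delta_x^2v\|+\|\Delta_x\Delta_yv\|+\|\delta_y^2v\|.\]
If $v$ vanishes on the boundary, its discrete sine expansion gives
\begin{equation}\label{sob}
|v|_2\le C(\|L_xv\|+\|L_yv\|),\qquad|v|_1^2\le C\|v\||v|_2,\qquad h^2\|v\|+h|v|_1+h\|v\|_\infty\le C|v|_2.
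\end{equation}
For such functions $w$, let $[w]_x^2$ be the sum of $[\,\cdot\,]^2$ over the horizontal grid lines, and define $[w]_y$ likewise. Put
\[\tn w=[w]_x+[w]_y+h\|w\|,\qquad\|\phi\|_*=\sup_{w\ne0}|\ang{\phi,w}|/\tn w.\]
Then $h^{1/2}|w|_1\le C\tn w$ and $C^{-1}\|\phi\|\le\|\phi\|_*\le h^{-1}\|\phi\|$. Multiplication by a Lipschitz function is bounded in both new norms.

Write
\[\cM:=h^2(\cL_h-a_6)=-c_1D_x^{(2)}-c_3D_y^{(2)}+c_2D_x^{(1)}D_y^{(1)}+h\big(c_4D_x^{(1)}+c_5D_y^{(1)}\big).\]
The $c_i$ are uniformly bounded and Lipschitz, $c_1,c_3\ge C^{-1}$, and $|c_2|\le R\varepsilon_0$. We compare $\cM$ with the nine-point operator
\[\cM_0=-c_1\delta_x^2-c_3\delta_y^2+c_2\delta_x^0\delta_y^0+h(c_4\delta_x^0+c_5\delta_y^0)-\tfrac14\|c_2\|_\infty\delta_x^2\delta_y^2.\]
For small $\varepsilon_0$ and $h$, the off-centre coefficients of $\cM_0$ are nonpositive, and the four axial ones are at most $-C^{-1}$. Thus $\cM_0$ satisfies the discrete maximum principle. We have
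\[D_x^{(1)}D_y^{(1)}-\delta_x^0\delta_y^0=(D_x^{(1)}-\delta_x^0)D_y^{(1)}+(D_y^{(1)}-\delta_y^0)\delta_x^0.\]
Applying Lemma~\ref{fact} on each grid line therefore gives, for every grid function $v$,
\begin{equation}\label{comp}
\|\cM v\|+\|(\cM-\cM_0)v\|_*\le C(|v|_2+h|v|_1).
\end{equation}

\subsection{Stability in space}
\begin{lemma}\label{H2}
Let $v$ vanish on the boundary. Let $c=0$, or $c=a_6+p(z)$ with $|z|=2\pi$. If $\varepsilon_0$ and $h$ are small enough, then
\[|v|_2\le C\|(\cM+h^2c)v\|,\qquad|v|_2\le C\|\cM_0v\|.\]
In particular, $\|(p(z)+Q)^{-1}\|_\infty\le C$ for $|z|=2\pi$.
\end{lemma}
\begin{proof}
We prove the first inequality. The proof of the second is the same with $K=I$. The last assertion follows from the first and \eqref{sob}.

\emph{Constant coefficients.} Let $A=c_1K_xL_x$, $B=c_3K_yL_y$ and $B_0=c_3L_y$, with constants $c_1,c_3$. By Lemma~\ref{res} their spectra lie in the open right half-plane, and
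\[\|L_x(A+\ii s)^{-1}\|+\|L_y(B-\ii s)^{-1}\|\le C/(1+|s|),\qquad s\in\mathbb R.\]
Diagonalizing $B_0$ shows that $\|L_x(A+B_0)^{-1}\|\le C$. Since $A$ commutes with $B$ and $B_0$, the formula for the inverse of a sum (cf.\ \cite{DPG}) holds:
\[(A+B)^{-1}=\frac1{2\pi}\int_{\mathbb R}(A+\ii s)^{-1}(B-\ii s)^{-1}ds,\]
and likewise for $B_0$. Moreover,
\[(B-\ii s)^{-1}-(B_0-\ii s)^{-1}=-c_3(B_0-\ii s)^{-1}(K_y-I)\,L_y(B-\ii s)^{-1}.\]
By \eqref{weak}, this has norm at most $C\|L_y^{1/2}(B_0+\ii s)^{-1}\|\le C|s|^{-1/2}$. The function $|s|^{-1/2}(1+|s|)^{-1}$ is integrable, so $\|L_x(A+B)^{-1}\|\le C$. Exchanging $x$ and $y$, we obtain $|v|_2\le C\|(A+B)v\|$.

\emph{Variable coefficients.} Let $\mathcal P=c_1K_xL_x+c_3K_yL_y$. Take a fixed smooth partition of unity on $\overline\Omega$ such that $c_1,c_3$ oscillate by at most $\omega$ on the support of each member $\chi$. By Lemma~\ref{fact} and the product rule, $\chi$ commutes with $K_xL_x$ and $K_yL_y$, acting on $v$, up to terms of norm $o(1)|v|_2+O(h|v|_1)$. Freezing the coefficients gives
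\[|\chi v|_2\le C\|\chi\mathcal Pv\|+C\omega|\chi v|_2+o(1)|v|_2+O(h|v|_1),\]
with $C$ independent of $\chi$. Choose $\omega$ small and sum over $\chi$. For small $h$ we get
\[|v|_2\le C_1(\|\mathcal Pv\|+h|v|_1),\qquad C_1=C_1(\Omega,a_1,a_3,R).\]
The mixed terms have norm at most $C\varepsilon_0|v|_2$. We fix $\varepsilon_0$ so that they can be absorbed and $\cL$ is uniformly elliptic. Then \eqref{sob} gives
\begin{equation}\label{gard}
|v|_2\le C\big(\|(\cM+h^2c)v\|+h^2\|v\|\big).
\end{equation}

\emph{Removal of the last term.} Suppose that the lemma fails along a sequence $h\to0$. We may assume that $z$ converges and that $h\|v_h\|=1$. By \eqref{gard}, $|v_h|_2=O(h)$ and $\|(\cM+h^2c)v_h\|=o(h)$. So the difference quotients of $v_h$ up to order two are bounded in $L^2(\Omega)$. Along a subsequence, the interpolants of $v_h$ converge in $L^2$ to some $v\ne0$ in $H^2\cap H_0^1$, and the difference quotients converge weakly.

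For $\varphi\in C_c^\infty(\Omega)$ we have $\tn\varphi=O(1)$. So \eqref{comp} gives $\ang{(\cM-\cM_0)v_h,\varphi}=O(h)$. Passing to the limit in $\ang{(\cM_0+h^2c)v_h,\varphi}$ yields $(\cL-a_6+c)v=0$. If $c=a_6+p(z)$, this contradicts (H3). If $c=0$, it contradicts uniqueness in $W^{2,2}_{\rm loc}\cap C(\overline\Omega)$ for planar uniformly elliptic equations with bounded coefficients and no zero-order term \cite[Theorem 9.5]{GT}.
\end{proof}

The next lemma substitutes for the maximum principle. Let $\|v\|_\partial$ be the maximum of $|v|$ on the boundary plus the Euclidean norm of the first differences of $v$ along the four sides.

\begin{lemma}\label{max}
Every grid function satisfies $\|v\|_\infty\le C(\|\cM v\|_*+\|v\|_\partial)$.
\end{lemma}
\begin{proof}
We first extend the boundary values of $v$ to a function $w$ with
\[\|w\|_\infty+|w|_2\le C\|v\|_\partial.\]
Subtract the bilinear interpolant of the corner values, and treat each side separately. For data $g$ on the side $j=0$, with zero data on the other sides, solve $\delta_x^2w+\delta_y^2w=0$. Then $\|w\|_\infty\le\|g\|_\infty$. A sine mode of $L_x$ with eigenvalue $\nu=2\cosh\kappa-2\in(0,4)$ has profile $\sinh(\kappa(n_y-j))/\sinh(\kappa n_y)$. This profile is monotone and at most $e^{-\kappa j}$, and $\kappa\ge C^{-1}\sqrt\nu$. Hence
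\[|w|_2^2\le C\sum_\nu(\nu^{3/2}+\nu)|\hat g_\nu|^2\le C\|\Delta g\|^2.\]
This gives the extension, and also $h|w|_1\le C\|w\|_\infty$. Lemma~\ref{H2} applied to $v-w$, together with \eqref{sob} and \eqref{comp}, now gives $|v|_2+h|v|_1\le C(\|\cM v\|+\|v\|_\partial)$. By \eqref{comp} again,
\begin{equation}\label{M0}
\|\cM_0v\|_*\le C(\|\cM v\|_*+\|v\|_\partial).
\end{equation}

Fix an interior node $x_*$. Let $G\ge0$ be the corresponding row of the inverse of $\cM_0$ with zero boundary values. For every grid function $v$,
\begin{equation}\label{green}
v(x_*)=\ang{\cM_0v,G}+\sum_{x\in\partial\Omega}\pi_xv(x),\qquad\pi_x\ge0,\quad\sum\pi_x=1.
\end{equation}
If $x$ is not a corner, $\pi_x$ is at least $C^{-1}$ times the value of $G$ at the interior axial neighbour of $x$. So the values of $G$ next to the boundary have a bounded sum.

By Lemma~\ref{H2} and \eqref{sob}, $\|v\|_\infty\le Ch^{-1}\|\cM_0v\|$ whenever $v$ vanishes on the boundary. Hence $\|G\|\le Ch^{-1}$. Since the coefficients are Lipschitz, the interior matrix of $\cM_0$ differs from its transpose by $O(h)$ in norm. As $\cM_0^\top G$ is a unit vector, $\|\cM_0G\|\le1+Ch\|G\|\le C$. Lemma~\ref{H2} now gives $|G|_2\le C$. Altogether $\tn G\le C$, and the claim follows from \eqref{M0} and \eqref{green}.
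\end{proof}

\subsection{The error estimate}
Following Wheeler \cite{Wh}, we compare $U$ with an elliptic projection of $u$.

\begin{lemma}\label{ell}
For $g\in C^r(\overline\Omega)$, let $W$ equal $g$ on the boundary and satisfy $(\cL_h-a_6)W=(\cL-a_6)g$ at the interior nodes. Then $\|W-g\|_\infty\le C\eta\|g\|_{C^r}$.
\end{lemma}
\begin{proof}
The function $W$ exists by Lemma~\ref{H2}. Normalize $\|g\|_{C^r}=1$ and put $v=W-g-Z_xg-Z_yg$. Apply Lemma~\ref{corr} to $g$ and to its differences in $y$. On each horizontal line,
\[\|Z_xg\|\le C\eta,\qquad\|\Delta_yZ_xg\|\le C\eta h,\qquad\|\delta_y^2Z_xg\|\le C\eta h^2.\]
The same holds with $x$ and $y$ exchanged. Therefore $\|Z_xg\|_\infty+\|Z_yg\|_\infty+\|v\|_\partial\le C\eta$. By Lemma~\ref{max}, it remains to show that $\|\cM v\|_*\le C\eta$.

We have $\cM v=h^2(\cL-a_6)g-\cM(g+Z_xg+Z_yg)$. The terms $h_x^2g_{xx}-D_x^{(2)}(g+Z_xg)$ cancel, and so do their counterparts in $y$. By \eqref{mix} and $D_y^{(1)}=h_y\partial_y-T_y$, what remains is a sum of the following terms and their mirror images, with bounded Lipschitz coefficients.
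\begin{itemize}
\item[(i)] $D_y^{(2)}Z_xg$ and $hD_y^{(1)}Z_xg$. Their Euclidean norms are $O(\eta h^{3/2})$, so their $*$-norms are $O(\eta h^{1/2})$.
\item[(ii)] $hT_x\tilde g$, where $\tilde g$ is $g$ or $g_y$. Sum the last estimate of Lemma~\ref{corr} over the $O(h^{-1})$ lines. By Cauchy--Schwarz, $|\ang{hT_x\tilde g,w}|\le C\eta[w]_x$.
\item[(iii)] $hD_x^{(1)}Z_x\tilde g$, with $\tilde g$ as in (ii). By \eqref{weak} and summation by parts, its pairing with $w$ is at most
\[Ch\|Z_x\tilde g\|([w]_x+|w|_1)\le Ch\cdot\eta h^{-1/2}\cdot h^{-1/2}\tn w.\]
\item[(iv)] $T_xT_yg$ and $D_x^{(1)}Z_xT_yg$. Their entries are $O(\eta^2)$, so their $*$-norms are $O(\eta^2h^{-2})=O(\eta)$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The Bernoulli coefficients of $u$ satisfy $\|u_k\|_{C^r}\le M\sigma^k$. Let $W_k$ be the projection of $u_k$ from Lemma~\ref{ell}, and put
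\[\epsilon_k=W_k-u_k,\qquad e_k=U_k-W_k.\]
Then $\|\epsilon_k\|_\infty\le CM\sigma^k\eta$ and $\cL_hW_k=\cL u_k+a_6\epsilon_k$. For $k\le N$, $e_k$ vanishes on the boundary.

Let $\beta_1=1$. By \eqref{rec2},
\[e_{k+2}+\beta_2e_{k+1}+Qe_k=-(\epsilon_{k+2}+\beta_2\epsilon_{k+1}+a_6\epsilon_k),\qquad0\le k<N.\]
Set $X_k=(e_k,e_{k+1})$, with the maximum norm over the interior nodes, and
\[\cA=\begin{pmatrix}0&I\\-Q&-\beta_2I\end{pmatrix},\qquad\text{so that}\qquad(z-\cA)^{-1}=(p(z)+Q)^{-1}\begin{pmatrix}z+\beta_2&I\\-Q&z\end{pmatrix}.\]
Since $(p(z)+Q)^{-1}Q=I-p(z)(p(z)+Q)^{-1}$, Lemma~\ref{H2} bounds this resolvent on $|z|=2\pi$, uniformly in $h$. The recurrence gives $\|X_{k+1}-\cA X_k\|\le CM\sigma^k\eta$.

At $t=0$ we have $F=u$ and $F_t-\beta_2F=u_t$. So Proposition~\ref{bp} and the last two equations of \eqref{rec2} give
\[\Big\|\sum_{k=0}^Nb_kX_k\Big\|\le CM\big((\sigma/2\pi)^N+\eta\big).\]
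If $\beta_1=0$, the same three bounds follow from \eqref{rec1}, with $X_k=e_k$ and $\cA=-Q$.

In either case, Lemma~\ref{time} shows that the homogeneous system has only the zero solution. Thus the square system \eqref{scheme} is uniquely solvable. Since $\sigma<2\pi$, the same lemma gives
\[\sum_{k=0}^N(2\pi)^{-k}\|e_k\|_\infty\le CM\big((\sigma/2\pi)^N+\eta\big).\]
Finally, $U-u=\sum_{k\le N}(e_k+\epsilon_k)b_k(t)+(\cB_Nu-u)$, and Proposition~\ref{bp} completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}
\textbf{Example 1 (the test problems of \cite{LGCG}).} Examples 2--5 there are posed on the unit square, with $a_2=0$ and $u=e^{x+y+t}$. So (H1) holds with $\sigma=1$, and (H2) is clear. To check (H3), let $\lambda=\pi^2(j^2+k^2)$, $j,k\ge1$, run through the Dirichlet eigenvalues of the square. For the heat, wave and telegraph equations, the singular points $z$ have $|z|=\lambda$, $|z|^2=\lambda$ and $|z|^2=1+\lambda$, respectively. None lies on $|z|=2\pi$.

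For the advection-diffusion equation, the diffusion coefficient is $e^{x+y}\ge1$ and the velocity has length at most $\sqrt2$. Divide $(z+\cL)v=0$ by $e^{x+y}$ and test with $\bar v$. In $L^2$ norms,
\[\|\nabla v\|^2\le\sqrt2\,\|\nabla v\|\|v\|+2\pi\|v\|^2\le\tfrac2\pi\|\nabla v\|^2,\]
so $v=0$. Theorem~\ref{main} therefore applies to all four problems.

\medskip
In the next two examples we take the heat equation on the unit square, with $h_x=h_y=h$, $2\le d_x=d_y=d\le5$, and $N,h$ as in Theorem~\ref{main}.

\medskip\noindent
\textbf{Example 2 (the rate in time is sharp).} Let $u=e^{\sigma t}$ with $\sigma>0$. Then $F=u$, and \eqref{rec1} gives, at every node,
\[U(0)-u(0)=\frac{e^\sigma-1}\sigma\sum_{k=0}^Nb_k\sigma^k-1.\]
For $\sigma<2\pi$, Proposition~\ref{bp} shows that the modulus of this error is asymptotic to a positive multiple of $(\sigma/2\pi)^N$. For $\sigma\ge2\pi$ the terms of the series do not tend to zero, so the method does not converge.

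\medskip\noindent
\textbf{Example 3 (the rate in space is sharp).} Let $u=x^{d+2}$, put $e=U-u$, and let $\mathcal E$ be the maximum of $|e|$ over time and the nodes. We show that $\mathcal E\ge C^{-1}h^{d+1}$ for small $h$.

The divided differences in $\Phi(1)$ form a positive arithmetic progression with step $(d+1)h^{d+2}$. Hence $|\Phi(1)|\ge C^{-1}h^{d+1}$. Since $\gamma_1$ has a positive limit, \eqref{tau} gives $|\tau^{(2)}_1|\ge C^{-1}h^{d+1}$.

By \eqref{rec1}, the Bernoulli coefficients $e_0,e_1$ of $e$, which are bounded by $2\mathcal E$, satisfy
\[\tau^{(2)}=K_x\delta_x^2e_0+D_y^{(2)}e_0-h^2e_1.\]
Lemma~\ref{H2} gives $|e_0|_2\le C(h^{d+1/2}+h\mathcal E)$. Take the Euclidean norm of the displayed equation along the line $i=1$, and split the first row of $K$ at a column $k_0$. By \eqref{E}, $\sum_{k>k_0}K_{1k}^2\le C/k_0$. Therefore
\[C^{-1}h^{d+1/2}\le C(k_0)\,h^{-1/2}\mathcal E+Ck_0^{-1/2}h^{d+1/2}.\]
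A large fixed $k_0$ gives the claim.

\begin{remark}
The tables in \cite{LGCG} report orders close to five for a stated degree $d=5$, whereas Theorem~\ref{main} gives asymptotic order six. Five is the order for $d=4$, that is, for blending polynomials through five nodes. A formal leading-order calculation for $d=4$ predicts an error of about $1.5h^5$ in their heat example, against the listed $1.31h^5$ and $1.34h^5$ on the two finest grids. This suggests a shift of the index $d$ in the computations. We have not seen the code and offer this only as a possible explanation. No proof depends on it.
\end{remark}

\section{Conclusions}\label{sec:con}
Under (H1)--(H3), for degrees $2\le d\le5$, a sufficiently small mixed coefficient, large even $N$ and small $h$, the \emph{B-brm-c} method is uniquely solvable. Its nodal error is $O((\sigma/2\pi)^N+h_x^{d_x+1}+h_y^{d_y+1})$, and both rates are sharp.

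The proof of Theorem~\ref{main} applies unchanged to any higher degree for which the one-dimensional inequality \eqref{resolv} holds. We leave open which degrees these are, and whether the smallness of $a_2$ can be removed.

\end{document}
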